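\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Int}{\mathrm{int}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\begin{document}
\title{The Order Structure of Outcomes in Social Networks with Competing Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the threshold model of Apt and Markakis, the set of nodes that end up with a
given product depends on the course of the adoption process. We order the
possible sets by inclusion and ask which posets arise.

For two products they are exactly the finite lattices in which no chain contains
two covers linked by transpositions of covers. This class includes all finite
join- or meet-semidistributive lattices, excludes the diamond, and satisfies no
nontrivial lattice identity. When the number of products is unrestricted, the
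answer is all finite posets with a greatest element.

We then assume that influence is reciprocal, thresholds are at least $1/2$, and
no undecided node is isolated. Here the answer is the finite distributive
lattices, for any number of at least two products. Moreover, the outcomes
correspond to the down-sets of an efficiently computable poset, so the minimum
spread of a product, hard to approximate in general, can be found in polynomial
time.
\end{abstract}

\section{Introduction}

\subsection{Background}

In a threshold model of diffusion \cite{Gra78}, an agent takes up a product once
enough of its neighbours have done so. With one product the final set of
adopters does not depend on who moves first. Apt and Markakis \cite{AM11}
introduced a model with several products and irrevocable choices, where this is
no longer true. They characterized the networks with a unique outcome. For the
remaining networks they studied the extreme cases, showing that the maximum
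spread of a product is easy to compute and the minimum spread is hard to
approximate. The journal version \cite{AM14} shows that some of the hard problems
become easy for two products. Subsequent work treats the associated games
\cite{SA12} and their paradoxes \cite{AMS16}.

These results leave open what lies between the extremes. Call the set of adopters
of a product in an outcome a \emph{market} of that product. One market is
unambiguously better for the producer than another if it contains it.
\emph{Which partial orders can the markets of a product form?} To our knowledge
this has not been asked before.

Questions of this type have been fruitful elsewhere. Stable marriages realize
exactly the finite distributive lattices \cite{Bla84}, and stable matchings under
path-independent choice functions realize all finite lattices \cite{EF25}.
Lattices of cuts in graphs go back to \cite{Esc72}. Representations by down-sets
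underlie many algorithms for stable marriages \cite{IL86} and minimum cuts
\cite{PQ80}.

The work closest to ours is in lattice theory. The sets to which a single product
can spread form an \emph{antimatroid} \cite{KLS91}, and an outcome with two
products is a maximal pair of disjoint sets taken from two antimatroids. Three
special cases of such pairs have been studied. If one antimatroid consists of all
subsets, one obtains exactly the join-distributive lattices, by a theorem of
Edelman \cite{Ede80}. If both come from partial orders that form a two-acyclic
factorization system, one obtains exactly the semidistributive lattices, by a
theorem of Reading, Speyer and Thomas \cite{RST21}. If the two antimatroids
coincide, one obtains the lattices of regular closed sets of convex geometries,
investigated by Santocanale and Wehrung \cite{SW14}. We know of no earlier
characterization for two arbitrary antimatroids.

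\subsection{Contributions}

We answer the question exactly in three settings.

\begin{itemize}
\item \emph{Two products} (Section~\ref{sec:two}). The posets of markets are the
finite lattices that we call multiplicity-free. All of them occur with equal
weights on the edges entering each node and with all thresholds equal to $1/2$.
The same theorem characterizes the lattices defined by two arbitrary
antimatroids.

\item \emph{Unrestricted number of products} (Section~\ref{sec:many}). The posets
of markets are the finite posets with a greatest element. Each additional product
yields new posets.

\item \emph{Reciprocal majority networks} (Section~\ref{sec:maj}). In these
networks influence is mutual, though possibly of unequal strength, thresholds are
at least $1/2$, and no undecided node is isolated. For any number of at least two
products, the posets of markets are the finite distributive lattices. The same
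nodes adopt a product in every outcome, and all three problems shown to be hard
in \cite{AM11} are solvable in polynomial time.
\end{itemize}

We also extend the uniqueness test of \cite{AM11} by showing that the outcomes of
any network can be listed with polynomial delay. For general networks with a
fixed number $k\geq 3$ of products we do not obtain a characterization.

Our lattice condition has a precursor. Adaricheva and Cz\'edli
\cite[Corollary~6]{AC14} proved that a finite \emph{semimodular} lattice is
join-distributive iff no two comparable covers are linked by a sequence of
covering squares. We replace covering squares by arbitrary transpositions of
covers and do not assume semimodularity.

\section{Preliminaries}

We recall the model of \cite{AM11}. Let $G$ be a directed graph on $n$ nodes,
without loops or parallel edges. The \bfe{neighbours} of a node $i$ form the set
$N(i)$ of nodes $j$ with an edge $(j,i)$. This edge has a weight $w_{ji}\geq 0$,
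and $\sum_{j\in N(i)}w_{ji}\leq 1$. A \bfe{social network} $(G,P,p,\theta)$
specifies in addition a finite set $P$ of products and, for each node $i$, a
non-empty list $p(i)\subseteq P$ and a threshold $\theta(i)\in(0,1]$. It is
\bfe{equitable} if $w_{ji}=1/|N(i)|$ for all edges. In algorithmic statements all
numbers are rational.

A node with $p(i)=\{t\}$ has adopted $t$ from the start, and we call it a
\bfe{seed} of $t$. Let $U$ be the set of all other nodes. For $X\subseteq U$ and
$i\in U$ we write $X\vdash_t i$ if $t\in p(i)$ and either $N(i)=\emptyset$ or
\[
\sum_{j\in N(i)\,:\ j\in X\text{ or }p(j)=\{t\}} w_{ji}\ \geq\ \theta(i).
\]
A node $i\in U$ that has not yet adopted a product can adopt $t$ if
$X\vdash_t i$, where $X$ is the current set of adopters of $t$ in $U$. In each
step one or more such adoptions take place, and they are never revoked. A network
is \bfe{final} if no further adoption is possible.

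A \bfe{$t$-order} of a set $X\subseteq U$ is a listing $i_1,\ldots,i_m$ of its
elements such that $\{i_1,\ldots,i_{l-1}\}\vdash_t i_l$ for all $l$. A set is
\bfe{$t$-feasible} if it has a $t$-order. The relation $X\vdash_t i$ is monotone
in $X$, which gives the standard properties of an antimatroid.

\begin{lemma}\label{lem:anti}
(i) A union of $t$-feasible sets is $t$-feasible.
(ii) If $X$ is $t$-feasible and $X\not\subseteq Y\subseteq U$, then
$Y\vdash_t i$ for some $i\in X\setminus Y$.
\end{lemma}
\begin{proof}
For (i), concatenate $t$-orders and keep only first occurrences. For (ii), take
the first node outside $Y$ in a $t$-order of $X$. \qed
\end{proof}

So every $Y\subseteq U$ has a largest $t$-feasible subset, denoted by
$\Int_t(Y)$. A \bfe{configuration} is a family $C=(C_t)_{t\in P}$ of pairwise
disjoint sets in which each $C_t$ is $t$-feasible. An \bfe{outcome} is a
configuration that is maximal under componentwise inclusion. Every configuration
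extends to an outcome. By Lemma~\ref{lem:anti}(ii), a configuration $C$ is an
outcome iff
\begin{equation}\label{eq:final}
C_t\vdash_t i \ \text{ implies }\ i\in\bigcup_{s\in P}C_s,
\qquad\text{for all } t\in P,\ i\in U.
\end{equation}

Configurations correspond exactly to the networks reachable from $p$. Indeed,
listing the adopters of $t$ by time of adoption gives a $t$-order. Conversely, a
configuration is reached by spreading the products one after another along their
orders. By (\ref{eq:final}), outcomes correspond to the reachable final networks.
Following \cite{AM11}, a node $i\in C_t$ \bfe{can switch} to $s\neq t$ in $C$ if
$C_s\vdash_s i$.

\begin{definition}
A \bfe{market} of a product $t$ is a set $C_t$, where $C$ is an outcome. The
\bfe{market poset} $\M_t$ is the set of markets of $t$, ordered by inclusion.
\end{definition}

Adding the seeds of $t$ to every market would not change this poset.

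\begin{example}
Take an equitable network with nodes $1,2,3$, edges $(1,3)$ and $(2,3)$, and all
lists equal to $\{r,b\}$. If $\theta(3)>1/2$, the markets of $r$ are $\emptyset$,
$\{1\}$, $\{2\}$ and $\{1,2,3\}$, and they form a Boolean lattice. If
$\theta(3)\leq 1/2$, then $\{1,3\}$ and $\{2,3\}$ are markets as well. Now $\M_r$
is a hexagon, a lattice that is not distributive.
\end{example}

\begin{lemma}\label{lem:market}
The markets of $t$ are the sets $\Int_t(U\setminus\bigcup_{s\neq t}C_s)$, where
$C$ ranges over all configurations. If $C$ is an outcome, this set is $C_t$. In
particular, $\Int_t(U)$ is the greatest market.
\end{lemma}
\begin{proof}
Call the set $X$. It contains $C_t$, and replacing $C_t$ by $X$ gives a
configuration. So $X=C_t$ if $C$ is an outcome. In general, extend the new
configuration to an outcome $C'$. Then $C'_t$ is $t$-feasible, contains $X$ and
avoids $C_s$ for $s\neq t$. Hence $C'_t=X$. \qed
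\end{proof}

We shall describe our constructions in a more abstract form. A \bfe{rule system}
consists of finite sets $T$ and $P$, with $|P|\geq 2$, and a set of rules
$Z\Rightarrow_t e$, where $Z\subseteq T$, $t\in P$ and $e\in T$. Put
$X\vdash_t e$ if there is a rule $Z\Rightarrow_t e$ with $Z\subseteq X$. The
definitions and lemmas above use only the monotonicity of $\vdash_t$, so they
apply to rule systems, with $T$ in place of $U$.

\begin{lemma}\label{lem:rules}
From a rule system one can construct in polynomial time an equitable social
network with the same products and, up to isomorphism, the same market posets.
Each node that is not a seed has a neighbour and has the list $P$. If $|P|=2$,
all thresholds equal $1/2$.
\end{lemma}
\begin{proof}
Take a sufficient supply of seeds of each product, and of \emph{inert} nodes. The
inert nodes are not seeds. They form a directed cycle with no other incoming
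edges, so they belong to no feasible set. Add the following nodes.
\begin{itemize}
\item A \emph{$t$-gate} for each rule $Z\Rightarrow_t e$. Its neighbours are the
elements of $Z$, one seed of $t$, and $|Z|$ inert nodes.
\item A \emph{$t$-collector} $c_{e,t}$ for each $e\in T$ and $t\in P$. If there
are $d\geq 0$ rules of the form $Z\Rightarrow_t e$, its neighbours are their $d$
gates, $d$ seeds of $t$, and one inert node.
\item The elements $e\in T$. The neighbours of $e$ are the nodes $c_{e,t}$,
$t\in P$.
\end{itemize}
The elements of $T$ have threshold $1/|P|$, and all other nodes have threshold
$1/2$.

A $t$-gate needs $|Z|+1$ of its $2|Z|+1$ neighbours. So it can adopt only $t$,
and can do so exactly when all of $Z$ has adopted $t$. A $t$-collector needs
$d+1$ of its $2d+1$ neighbours. So it can adopt only $t$, and can do so exactly
when one of its gates has. Consequently $e$ meets its threshold for $t$ exactly
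when $c_{e,t}$ has adopted $t$.

For $X\subseteq T$, let $f_t(X)$ consist of $X$, the $t$-gates with
$Z\subseteq X$, and the collectors of these gates. Let $C$ be an outcome of the
network and put $X_t=C_t\cap T$. By the previous paragraph, a $t$-order of $C_t$
restricts to a $t$-order of $X_t$ in the rule system. By (\ref{eq:final}) we have
$C_t=f_t(X_t)$, and $(X_t)_t$ satisfies (\ref{eq:final}) in the rule system. So
$(X_t)_t$ is an outcome.

Conversely, let $(X_t)_t$ be an outcome of the rule system. In a $t$-order of
$X_t$, insert a suitable gate and its collector before each element, and then
append the remaining gates and collectors of $f_t(X_t)$. This is a $t$-order in
the network. The sets $f_t(X_t)$ are pairwise disjoint and satisfy
(\ref{eq:final}), so they form an outcome. Finally, $X\subseteq X'$ iff
$f_t(X)\subseteq f_t(X')$. \qed
\end{proof}

\section{Markets with two products}\label{sec:two}

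In this section $P=\{r,b\}$. A \bfe{cover} in a finite lattice is a pair $[x,y]$
with $x<y$ and no element strictly in between.

\begin{definition}
For covers $[x,y]$ and $[x',y']$ write $[x,y]\nearrow[x',y']$ if
\[
x\leq x',\qquad y\leq y',\qquad y\not\leq x'.
\]
The \bfe{tracks} of a finite lattice are the classes of the equivalence relation
on covers generated by $\nearrow$. The lattice is \bfe{multiplicity-free} if no
track contains covers $[x,y]$ and $[x',y']$ with $y\leq x'$.
\end{definition}

For covers, the three conditions are equivalent to $y\wedge x'=x$ and
$y\vee x'=y'$, so $\nearrow$ is the usual transposition. Unlike in the usual
notion of projectivity, all intermediate intervals must be covers. The name is
borrowed from module theory, where transposed covers give isomorphic composition
factors. The pentagon has three tracks and is multiplicity-free. In the diamond
$M_3$ all six covers lie in one track, so it is not.

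\begin{theorem}\label{thm:two}
For a finite poset $L$ the following are equivalent.
\begin{itemize}
\item[(i)] $L\cong\M_r$ for some social network with two products.
\item[(ii)] $L$ is a multiplicity-free lattice.
\item[(iii)] $L\cong\M_r$ for some rule system with two products.
\item[(iv)] $L\cong\M_r$ for some equitable social network with two products in
which all thresholds equal $1/2$ and every node of $U$ has a neighbour.
\end{itemize}
\end{theorem}

If the thresholds in (iv) exceeded $1/2$, the outcome would be unique
\cite[Corollary~1]{AM11}. So the whole class appears at once at $1/2$. Note also
that an antimatroid $\mathcal F$ is the family of feasible sets of the rules
$Z\Rightarrow e$ with $Z, Z\cup\{e\}\in\mathcal F$. Thus the equivalence of (ii)
and (iii) characterizes the lattices defined by two antimatroids.

The proof rests on three lemmas. We denote outcomes by $x=(R_x,B_x)$. By
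Lemma~\ref{lem:market}, $R_x=\Int_r(U\setminus B_x)$ and
$B_x=\Int_b(U\setminus R_x)$. Hence $R_x\subseteq R_y$ iff $B_x\supseteq B_y$. In
this case we write $x\leq y$, and we identify the outcomes with $\M_r$. The first
lemma is an instance of the classical fact that a Galois connection defines a
lattice \cite{Bir67}.

\begin{lemma}\label{lem:lattice}
The outcomes form a lattice, in which $R_{x\wedge y}=\Int_r(R_x\cap R_y)$ and
$B_{x\vee y}=\Int_b(B_x\cap B_y)$.
\end{lemma}
\begin{proof}
An $r$-feasible set avoids $B_x$ iff it is contained in $R_x$. Hence
$\Int_r(R_x\cap R_y)=\Int_r(U\setminus(B_x\cup B_y))$. As $B_x\cup B_y$ is
$b$-feasible, this set is a market by Lemma~\ref{lem:market}. It contains every
market contained in both $R_x$ and $R_y$. Joins are symmetric. \qed
\end{proof}

Many nodes may change their product along a cover. The next lemma shows that one
node is responsible for all these changes, in both directions.

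\begin{lemma}\label{lem:pivot}
For each cover $[x,y]$ there is exactly one node $i\in R_y\setminus R_x$ with
$R_x\vdash_r i$, called its \bfe{pivot}. Covers in the same track have the same
pivot.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:anti}(ii) such a node exists, and there is also a node
$j\in B_x\setminus B_y$ with $B_y\vdash_b j$. Fix $j$. We show that every such
$i$ equals $j$. We have $R_x\cap B_y=\emptyset$, $i\notin B_y$ and $j\notin R_x$.
So if $i\neq j$, then $(R_x\cup\{i\},B_y\cup\{j\})$ is a configuration. An
outcome $z$ extending it satisfies $x<z<y$, a contradiction.

Now let $[x,y]\nearrow[x',y']$ and let $i$ be the pivot of $[x,y]$. If
$i\in R_{x'}$, then the $r$-feasible set $R_x\cup\{i\}$ lies in
$R_y\cap R_{x'}$, and hence in $R_{y\wedge x'}=R_x$, which is false. So
$i\in R_{y'}\setminus R_{x'}$. Also $R_{x'}\vdash_r i$ by monotonicity. Thus $i$
is the pivot of $[x',y']$. \qed
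\end{proof}

For the converse we use the tracks themselves as nodes. Let $L$ be a
multiplicity-free lattice. For $z\in L$, let $\Down(z)$ be the set of tracks
containing a cover $[x,y]$ with $y\leq z$, and let $\Up(z)$ be the set of tracks
containing a cover $[x,y]$ with $z\leq x$. Let $J$ be the set of elements $j$
with exactly one lower cover $j_*$, and $M$ the set of elements $m$ with exactly
one upper cover $m^*$. Write $e_j$ for the track of $[j_*,j]$ and $e^m$ for the
track of $[m,m^*]$.

\begin{lemma}\label{lem:tracks}
Let $L$ be multiplicity-free and $x,z\in L$.
\begin{itemize}
\item[(i)] $x\leq z$ iff $\Down(x)\cap\Up(z)=\emptyset$.
\item[(ii)] $\Down(z)=\{e_j : j\in J,\ j\leq z\}$ and
$\Up(z)=\{e^m : m\in M,\ m\geq z\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $x\leq z$, the two sets are disjoint because $L$ is multiplicity-free. If
$x\not\leq z$, choose $j$ minimal with $j\leq x$ and $j\not\leq z$. Every element
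strictly below $j$ is at most $j\wedge z$, so $j\in J$ and $j_*\leq z$. Choose
$m$ maximal with $m\geq z$ and $j\not\leq m$. Dually, $m\in M$ and $j\leq m^*$.
Then $[j_*,j]\nearrow[m,m^*]$, and their track lies in $\Down(x)\cap\Up(z)$.

(ii) Given a cover $[u,v]$ with $v\leq z$, choose $j$ minimal with $j\leq v$ and
$j\not\leq u$. As before $j\in J$ and $j_*\leq u$, so $[j_*,j]\nearrow[u,v]$. The
other inclusion is clear, and the second equality is dual. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:two}.}

\noindent (i)$\Rightarrow$(ii). By Lemma~\ref{lem:lattice}, $\M_r$ is a lattice.
Let $[x,y]$ and $[x',y']$ be covers with $y\leq x'$. The pivot of the first lies
in $R_y\subseteq R_{x'}$, while the pivot of the second lies outside $R_{x'}$. By
Lemma~\ref{lem:pivot} they belong to different tracks.

\smallskip\noindent (ii)$\Rightarrow$(iii). Let $T$ be the set of tracks, with
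the rules
\[
\Down(j_*)\Rightarrow_r e_j\quad(j\in J),\qquad\qquad
\Up(m^*)\Rightarrow_b e^m\quad(m\in M).
\]
Each set $\Down(z)$ is $r$-feasible. To see this, go through the elements
$j\leq z$ of $J$ along a linear extension of $L$ and list the tracks $e_j$,
skipping repetitions. By Lemma~\ref{lem:tracks}(ii) this is an $r$-order of
$\Down(z)$. Dually, $\Up(z)$ is $b$-feasible. So by Lemma~\ref{lem:tracks}(i),
$C^z=(\Down(z),\Up(z))$ is a configuration.

We claim that every configuration $(X,Y)$ is contained in some $C^z$. By
Lemma~\ref{lem:tracks}(ii), $\Down(j)=\Down(j_*)\cup\{e_j\}$. Hence applying the
rule for $j$ to a set $X'\supseteq\Down(j_*)$ produces $X'\cup\Down(j)$. By
induction along an $r$-order, $X=\bigcup_{j\in J'}\Down(j)$ for some
$J'\subseteq J$. Dually, $Y=\bigcup_{m\in M'}\Up(m)$ for some $M'\subseteq M$.
Since $X\cap Y=\emptyset$, Lemma~\ref{lem:tracks}(i) gives $j\leq m$ for all
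$j\in J'$ and $m\in M'$. Then $z=\bigvee J'$ satisfies $X\subseteq\Down(z)$ and
$Y\subseteq\Up(z)$, which proves the claim.

If $C^z$ is contained in $C^{z'}$, then $\Down(z)\cap\Up(z')$ and
$\Down(z')\cap\Up(z)$ are both empty, so $z=z'$. Therefore the outcomes are
exactly the $C^z$. Finally, $\Down(z)\subseteq\Down(z')$ iff $z\leq z'$, again by
Lemma~\ref{lem:tracks}(i).

\smallskip\noindent (iii)$\Rightarrow$(iv) is Lemma~\ref{lem:rules}, and
(iv)$\Rightarrow$(i) is trivial. \qed

\medskip
We next show how large this class is. A lattice is \emph{meet-semidistributive}
if $y\wedge z=y\wedge z'$ implies $y\wedge(z\vee z')=y\wedge z$.
\emph{Join-semidistributivity} is the dual property.

\begin{corollary}\label{cor:class}
(i) Every finite meet- or join-semidistributive lattice is the market poset of a
network with two products.
(ii) Every finite lattice is isomorphic to a sublattice of such a market poset.
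\end{corollary}
\begin{proof}
(i) Being multiplicity-free is self-dual, so assume meet-semidistributivity. For
a cover $[x,y]$, the elements $z$ with $y\wedge z=x$ are those with $x\leq z$ and
$y\not\leq z$. They are closed under joins, so there is a greatest one,
$\kappa[x,y]$. Let $[x,y]\nearrow[x',y']$, and put $m=\kappa[x,y]$ and
$m'=\kappa[x',y']$. We have $x'\leq m$ and $y'\not\leq m$, so $m\leq m'$. We also
have $x\leq m'$, and $y\not\leq m'$ because $y\vee x'=y'$. So $m'\leq m$. Thus
$\kappa$ is constant on tracks. But if two covers satisfy $y\leq x'$, then
$y\leq\kappa[x',y']$ and $y\not\leq\kappa[x,y]$. Hence the lattice is
multiplicity-free.

(ii) We use the familiar encoding of a lattice $L$ by the bipartite graph of the
relation $\not\leq$. Take elements $a_u$ and $c_u$ for all $u\in L$, the rules
$\emptyset\Rightarrow_r a_u$ and $\emptyset\Rightarrow_b c_u$, and, whenever
$u\not\leq v$, the rules $\{a_u\}\Rightarrow_r c_v$ and
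$\{c_v\}\Rightarrow_b a_u$. For $x\in L$ put
\[
R(x)=\{a_u:u\leq x\}\cup\{c_v:x\not\leq v\},\qquad
B(x)=\{c_v:x\leq v\}\cup\{a_u:u\not\leq x\}.
\]
These sets are complementary. They are feasible, because $a_x\in R(x)$ and
$c_x\in B(x)$. So they form an outcome, and distinct $x$ give distinct outcomes.
An $r$-feasible subset of $R(x)\cap R(y)$ contains $a_u$ only if
$u\leq x\wedge y$. It therefore contains $c_v$ only if $x\wedge y\not\leq v$.
Hence $\Int_r(R(x)\cap R(y))=R(x\wedge y)$, and dually
$\Int_b(B(x)\cap B(y))=B(x\vee y)$. Now apply Lemma~\ref{lem:lattice}, whose
proof is valid for rule systems, and Lemma~\ref{lem:rules}. \qed
\end{proof}

Every nontrivial lattice identity fails in some finite lattice. So by (ii) none
holds in all these market posets, and the class cannot be described by forbidden
sublattices. Still, it is easy to recognize, since the tracks are the connected
components of a graph on the covers. With the construction above this gives the
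following.

\begin{corollary}
Given a finite poset, one can decide in polynomial time whether it is the market
poset of a network with two products and, if so, construct such a network.
\end{corollary}

\section{Markets with many products}\label{sec:many}

Meets exist in Lemma~\ref{lem:lattice} because two feasible sets of the single
rival can be united. Several rivals can obstruct each other. It turns out that
only the restriction in Lemma~\ref{lem:market} survives.

\begin{theorem}\label{thm:many}
A finite poset $Q$ is the market poset of a product in some social network iff it
has a greatest element. In that case $|Q|+1$ products suffice.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ By Lemma~\ref{lem:market}.

$(\Leftarrow)$ Run a depth-first search of the Hasse diagram of $Q$, going
downwards from the greatest element $\top$. Let $\pi(z)$ be the set of elements
on the path from $\top$ to $z$ in the search tree, both ends included. We need
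the following property:
\begin{equation}\label{eq:dfs}
\text{if $y>z$ and $y$ is discovered before $z$, then $y\in\pi(z)$.}
\end{equation}
Indeed, in an acyclic graph every vertex reachable from $y$ is finished before
$y$. So $z$ is discovered while $y$ is active, and is a descendant of $y$.

We define a rule system on $T=Q$. For each leaf $\ell$ of the tree, introduce a
product $s_\ell$ with the rule $\emptyset\Rightarrow_{s_\ell}\top$ and the rules
$\{y'\}\Rightarrow_{s_\ell}y$, where $y\in\pi(\ell)$ and $y'$ is the parent of
$y$. The non-empty $s_\ell$-feasible sets are the sets $\pi(z)$ with
$z\in\pi(\ell)$. They all contain $\top$, so in a configuration at most one of
these products has adopters.

There is one more product, $r$. Put $R(x)=\{y\in Q : y\not\geq x\}$. For all
$x\in Q$ and $y\in R(x)$ introduce the rule
\begin{equation}\label{eq:rule}
\{y'\in R(x) : y'\text{ is discovered before }y\}\ \Rightarrow_r\ y .
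\end{equation}
No such rule produces $\top$, so $\Int_r(Q)=\Int_r(Q\setminus\pi(\top))$. By
Lemma~\ref{lem:market}, the markets of $r$ are therefore the sets
$\Int_r(Q\setminus\pi(z))$, $z\in Q$. We claim that
\[
\Int_r(Q\setminus\pi(z))=R(z).
\]

The set $R(z)$ avoids $\pi(z)$, and the order of discovery is an $r$-order of it.
Conversely, suppose that an $r$-feasible set $X$ avoids $\pi(z)$ and contains
some $y\geq z$. As $z\notin X$, we have $y>z$. For some $x$ with $y\in R(x)$, the
premise of (\ref{eq:rule}) is contained in $X$. From $y\not\geq x$ and $y>z$ we
get $z\in R(x)$. Since $z$ is not in the premise, $y$ is discovered before $z$.
By (\ref{eq:dfs}), $y\in\pi(z)$, a contradiction.

This proves the claim. Since $R(x)\subseteq R(z)$ iff $x\leq z$, we have
$\M_r\cong Q$, and Lemma~\ref{lem:rules} yields the network. \qed
\end{proof}

No fixed number of products suffices. Let $\Lambda_k$ be the poset consisting of
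$k$ pairwise incomparable elements and a greatest element above them.

\begin{theorem}
For $k\geq 1$, the least number of products in a social network with market poset
$\Lambda_k$ is $k+1$.
\end{theorem}
\begin{proof}
The search tree of $\Lambda_k$ has $k$ leaves, so the construction above uses
$k+1$ products. Conversely, let the markets of $r$ be $X_0,X_1,\ldots,X_k$, with
$X_0$ the greatest. Fix $a\geq 1$ and an outcome $C$ with $C_r=X_a$. By
Lemma~\ref{lem:anti}(ii) and (\ref{eq:final}), some node of $X_0$ lies in
$Y_a:=C_{s(a)}$ for some product $s(a)\neq r$. By Lemma~\ref{lem:market},
$\Int_r(U\setminus Y_a)$ is a market. It contains $X_a$ and differs from $X_0$,
so it equals $X_a$. If $s(a)=s(a')$ with $a\neq a'$, then $Y_a\cup Y_{a'}$ is
$s(a)$-feasible, and $\Int_r(U\setminus(Y_a\cup Y_{a'}))$ is a market contained
in both $X_a$ and $X_{a'}$. There is no such market, so $r$ has at least $k$
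rivals. \qed
\end{proof}

Although market posets can be arbitrary, they can be computed in time polynomial
in the size of the network and the number of outcomes. The proof uses the
proximity search technique of Conte et al.\ \cite{CGMUV}.

\begin{theorem}
The outcomes of a social network can be listed with polynomial delay, using
possibly exponential space. In particular, whether there are at most $K$ outcomes
can be decided in time polynomial in $K$ and the size of the network.
\end{theorem}
\begin{proof}
Suppose that $i\in C_t$ can switch to $s$ in an outcome $C$. The corresponding
\emph{move} replaces $C_s$ by $C_s\cup\{i\}$ and $C_t$ by
$\Int_t(C_t\setminus\{i\})$, and then extends the result to an outcome by a fixed
greedy procedure. There are at most $n|P|$ moves from $C$, each computable in
polynomial time.

We show that moves lead from $C$ to any other outcome $C'$. For $u\in P$ put
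$I_u=\Int_u(C_u\cap C'_u)$. As $C'$ is maximal, $C'_s\not\subseteq I_s$ for some
$s$. So $I_s\vdash_s i$ for some $i\in C'_s\setminus I_s$. By the maximality of
$I_s$ we have $i\notin C_s$. By (\ref{eq:final}), $i\in C_t$ for some $t\neq s$,
and $i$ can switch to $s$. This move enlarges $I_s$, and it shrinks no $I_u$,
because $i\notin C'_t$. So $C'$ is reached after at most $n$ moves.

It remains to run a breadth-first search on the graph of moves, storing the known
outcomes in a balanced search tree and printing each when it leaves the queue.
\qed
\end{proof}

\section{Markets in reciprocal majority networks}\label{sec:maj}

The networks of Lemma~\ref{lem:rules} rely on one-way influence. We now consider
networks in which influence is mutual.

\begin{definition}
A social network is \bfe{reciprocal} if all edges have positive weights and
$j\in N(i)$ iff $i\in N(j)$. It is a \bfe{reciprocal majority network} if in
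addition $\theta(i)\geq 1/2$ and $N(i)\neq\emptyset$ for all $i\in U$.
\end{definition}

We do not require $w_{ij}=w_{ji}$, and the lists $p(i)$ are arbitrary. Call a
node \bfe{variable} if it adopts different products in some two outcomes. Fix any
linear order on $P$.

\begin{theorem}\label{thm:maj}
In a reciprocal majority network with any number of products the following hold.
\begin{itemize}
\item[(i)] The set of nodes that adopt a product is the same in all outcomes.
\item[(ii)] Over all outcomes, a variable node adopts exactly two products, a
\emph{low} one and a \emph{high} one.
\item[(iii)] Let $H(C)$ be the set of variable nodes that have their high product
in $C$. There is a partial order on the variable nodes such that $H$ is a
bijection from the outcomes onto its down-sets. Comparable nodes have the same
two products.
\item[(iv)] The variable nodes, their products and this partial order can be
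computed in polynomial time.
\end{itemize}
\end{theorem}

We prepare the proof by three lemmas, all about a reciprocal majority network.
The first says that a switch has no side effects.

\begin{lemma}\label{lem:switch}
Suppose that $i\in C_t$ can switch to $s$ in an outcome $C$.
\begin{itemize}
\item[(a)] In $C$ each neighbour of $i$ has product $s$ or $t$, and both occur.
\item[(b)] In every $t$-order of $C_t$, all neighbours of $i$ in $C_t$ precede
$i$.
\item[(c)] Moving $i$ from $C_t$ to $C_s$ gives an outcome, in which $i$ can
switch back. Orders for it are obtained by deleting $i$ from any $t$-order of
$C_t$ and appending $i$ to any $s$-order of $C_s$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a $t$-order of $C_t$. The neighbours of $i$ that precede $i$ or are seeds of
$t$ have total weight at least $1/2$. So do the neighbours with product $s$.
Since the weights are positive and sum to at most $1$, there are no other
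neighbours. This gives (a) and (b).

By reciprocity, $i$ is not a neighbour of any node that follows it in the
$t$-order, so deleting $i$ leaves a $t$-order. Likewise, $i$ is not a neighbour
of any node without a product, so (\ref{eq:final}) still holds after the switch.
Finally, $i$ can switch back because its predecessors still have product $t$.
\qed
\end{proof}

From now on a \emph{switch} is the step between two outcomes described in (c).
Along a sequence of switches we \emph{carry} the orders by deleting and appending
as in (c).

\begin{lemma}\label{lem:path}
Any outcome $C$ can be turned into any outcome $C'$ by a sequence of switches in
which each node switches at most once.
\end{lemma}
\begin{proof}
If $C\neq C'$, then $C'_s\not\subseteq C_s$ for some $s$, as $C'$ is maximal. By
Lemma~\ref{lem:anti}(ii), $C_s\vdash_s i$ for some $i\in C'_s\setminus C_s$. By
(\ref{eq:final}), $i$ has a product in $C$, so it can switch to $s$. After the
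switch $i$ agrees with $C'$, and no other node has changed. Repeat. \qed
\end{proof}

\begin{lemma}\label{lem:pattern}
Each variable node $i$ adopts exactly two products over all outcomes. All
outcomes in which $i$ can switch induce the same assignment
$\tau_i:N(i)\to P$. If $i$ and $j$ are adjacent variable nodes, then they have
the same two products and $\tau_i(j)\neq\tau_j(i)$.
\end{lemma}
\begin{proof}
Suppose first that $i$ has product $t$ and can switch in both $C$ and $C'$. In a
sequence from $C$ to $C'$ given by Lemma~\ref{lem:path}, node $i$ does not
switch. Suppose that some $j\in N(i)$ does. As $i\in N(j)$,
Lemma~\ref{lem:switch}(a) shows that $j$ switches from or to $t$. Reversing the
sequence and exchanging $C$ and $C'$ if necessary, assume that it switches to
$t$. Then $j$ follows $i$ in the carried $t$-order of $C'_t$, contrary to
Lemma~\ref{lem:switch}(b). So $C$ and $C'$ agree on $N(i)$.

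A switch of $i$ is reversible and does not change $N(i)$. Hence any two switches
of $i$ with a product in common take place under the same assignment on $N(i)$.
By Lemma~\ref{lem:switch}(a) they involve the same two products. By
Lemma~\ref{lem:path}, any two products that $i$ adopts in some outcomes are
linked by a single switch of $i$. The first two claims follow.

Now let $i$ and $j$ be adjacent and variable. By Lemma~\ref{lem:switch}(a), each
of $\tau_i(j)$ and $\tau_j(i)$ is a product of both nodes. So it suffices to show
that they differ. Suppose that both equal $t$. Take an outcome $C$ in which $i$
has product $t$ and can switch, and an outcome $C'$ in which $j$ has product $t$
and can switch. Both nodes have product $t$ in both outcomes, so neither switches
in the sequence from $C$ to $C'$. By Lemma~\ref{lem:switch}(b), $j$ precedes $i$
in a $t$-order of $C_t$. It then also precedes $i$ in the carried $t$-order of
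$C'_t$, contrary to Lemma~\ref{lem:switch}(b) for $j$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:maj}.}
Parts (i) and (ii) follow from Lemmas~\ref{lem:path} and~\ref{lem:pattern}. They
imply that $H$ is injective.

(iii) For adjacent variable nodes draw an arc $j\to i$ if $\tau_i(j)$ is their
high product. By Lemma~\ref{lem:pattern} each adjacent pair receives exactly one
arc. We claim that a variable node $i$ can switch in an outcome $C$ iff
\begin{equation}\label{eq:local}
H(C)\text{ contains every $j$ with $j\to i$, and no $j$ with $i\to j$.}
\end{equation}
Indeed, the neighbours that are not variable never change, so (\ref{eq:local})
says that $C$ agrees with $\tau_i$. This is necessary by
Lemma~\ref{lem:pattern}. It is sufficient because under $\tau_i$ node $i$ meets
its threshold for both of its products.

Suppose that $j\to i$, $i\in H(C)$ and $j\notin H(C)$. By (\ref{eq:local}),
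neither node can switch while this situation lasts. By Lemma~\ref{lem:path} it
then holds in all outcomes, which is impossible for variable nodes. So every
$H(C)$ is closed under predecessors. A directed cycle would therefore lie
entirely inside or entirely outside each $H(C)$, and none of its nodes could
switch. Hence the arcs generate a partial order, and each $H(C)$ is a down-set.
Comparable nodes have the same products by Lemma~\ref{lem:pattern}.

If a down-set differs from $H(C)$ in a single node $i$, then (\ref{eq:local})
holds, so this down-set is also in the image of $H$. Any two down-sets are
connected by such single changes. Thus $H$ is onto.

(iv) Compute one outcome greedily. Perform switches to lower products as long as
possible. By (iii) this ends with $H=\emptyset$. Then perform switches to higher
products as long as possible. By (iii) every variable node $i$ switches exactly
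once in this phase, which reveals its two products and $\tau_i$. \qed

\begin{corollary}\label{cor:dist}
Let $k\geq 2$. A finite poset is the market poset of a product in a reciprocal
majority network with $k$ products iff it is a distributive lattice.
\end{corollary}
\begin{proof}
$(\Rightarrow)$ Order $P$ so that the given product $r$ is highest. Let $\Pi_r$
be the set of variable nodes that have $r$ as one of their products. It is a
union of connected components of the poset in Theorem~\ref{thm:maj}. Each market
$C_r$ is the union of a fixed set and $H(C)\cap\Pi_r$. So $\M_r$ is isomorphic to
the lattice of down-sets of $\Pi_r$.

$(\Leftarrow)$ A finite distributive lattice is isomorphic to the lattice of
down-sets of a finite poset $\Pi$ \cite{Bir67}. Take the Hasse diagram of $\Pi$,
with all lists equal to $\{r,b\}$. To a node with $d$ lower and $u$ upper covers
attach $u+1$ new seeds of $r$ and $d+1$ new seeds of $b$. Let all edges go both
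ways, with equitable weights and thresholds $1/2$. If $X$ is a down-set and
$i\notin X$, then $X\vdash_r i$ iff $X$ contains all lower covers of $i$. So the
$r$-feasible sets are the down-sets, and dually the $b$-feasible sets are the
up-sets. Hence the markets of $r$ are the down-sets. The other $k-2$ products are
not used. \qed
\end{proof}

Reciprocity cannot be dropped, by Theorem~\ref{thm:two}(iv). The bound $1/2$ is
sharp too. Given $0<\theta_0<1/2$, take a network from
Theorem~\ref{thm:two}(iv) and multiply all weights and thresholds by $2\theta_0$.
Then add the missing reverse edges, with weights so small that the sums stay at
most $1$ and no relation $\vdash_t$ changes. Thus reciprocal networks with two
products and all thresholds equal to $\theta_0$ realize every multiplicity-free
lattice.

Finally, we return to the hard problems of \cite{AM11}. MIN-ADOPTION asks for the
least number of adopters of a given product in an outcome, and is NP-hard to
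approximate with a ratio better than $\Omega(n)$. ADOPTION~1 and ADOPTION~2 ask
whether a given node adopts some product, respectively a given product, in all
outcomes. Both are co-NP-complete.

\begin{corollary}
For reciprocal majority networks with any number of products, MIN-ADOPTION,
ADOPTION~1 and ADOPTION~2 can be solved in polynomial time.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:maj}(i), any single outcome answers ADOPTION~1. For the other
two problems make the given product highest and compute the outcome with
$H=\emptyset$. Its market is contained in all other markets of that product. \qed
\end{proof}

\section{Conclusions and future work}

We determined how the possible sets of adopters of a product can be ordered. They
form an arbitrary multiplicity-free lattice when there are two products, an
arbitrary finite poset with a greatest element when the number of products is
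unrestricted, and an arbitrary finite distributive lattice in reciprocal majority
networks.

Two questions remain. The classes for $k=2,3,\ldots$ products form a strictly
increasing sequence, and we have described only its first member and its union.
We do not know whether the market posets for three products can be recognized in
polynomial time. Further, our gates need several neighbours to agree. It would be
interesting to know which multiplicity-free lattices arise when a single adopting
neighbour always suffices.

\end{document}
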